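# A Short Proof of Global Convergence for the Gill–Robinson Stabilized SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stabilized sequential quadratic programming (SQP) method of Gill and Robinson applies a flexible line search to a primal-dual augmented Lagrangian. Its global convergence theorem assumes bounded primal iterates and bounded Hessian approximations that are uniformly positive definite after regularization. The conclusion is that the method either stops at an approximate first-order solution, or solves infinitely many augmented Lagrangian subproblems to first-order tolerances that tend to zero.

A short, self-contained proof of this theorem is given. It consists of one monotonicity inequality for a shifted merit function and one passage to the limit. The proof needs no uniform bounds on the search directions or step lengths, and it does not require the penalty parameters to become constant. The problem functions need only be once continuously differentiable.

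**Key words.** Nonlinear programming, stabilized SQP, augmented Lagrangian, flexible line search, global convergence.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

Consider the nonlinear program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{NP}
$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Stabilized SQP methods were introduced to retain fast local convergence on degenerate problems (see Wright [10] and Hager [8]). Gill and Robinson [7] obtained a globally convergent version by combining their primal-dual augmented Lagrangian [6] with a flexible line search of the kind proposed by Curtis and Nocedal [4]. Their main result is [7, Theorem 3.2].

Several later methods build on this design. Gill, Kungurtsev and Robinson [5] add directions of negative curvature and inexact subproblem solutions. Yamakawa and Okuno [12] treat semidefinite constraints, and Yamakawa and Oka [11] treat problems on manifolds. These papers analyze different algorithms. In particular, the methods of [11, 12] have a single penalty parameter, which is held fixed between multiplier updates. The method of [7] has two such parameters, and both may change between multiplier updates. We know of no proof for that method other than the original one.

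This paper gives a simpler proof of [7, Theorem 3.2]. The algorithm and the boundedness and definiteness assumptions are unchanged, and one continuous derivative replaces two. The main observation concerns a hypothetical infinite run without multiplier updates. In such a run, every sufficiently late step reduces the merit function for some parameter that lies *between two consecutive penalty parameters*. A shifted merit function is therefore monotone, and a contradiction can be found at a single limit point.

The paper has four sections. Section 1.2 reviews the original proof and the origins of the techniques used here. Section 2 defines the algorithm, and Section 3 proves the convergence theorem. Section 4 compares the two proofs. No cited result is used in any proof.

### 1.1. Notation and terminology

All vector norms are Euclidean, and the minimum or maximum of two vectors is taken componentwise. The vector of ones is $e$, the gradient of $f$ is $g(x)$, and the Jacobian of $c$ is $J(x)$. Values at $x_k$ are written $c_k$, $g_k$ and $J_k$. For $v=(x,y)$ and $w=(w_x,w_y)$ in $\mathbb R^n\times\mathbb R^m$, define

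$$
\omega(v)=\big\|\min\big(x,\,g(x)-J(x)^Ty\big)\big\|,\qquad r(v)=\big(\|c(x)\|^2+\omega(v)^2\big)^{1/2},
$$

$$
\chi(v,w)=\max\big(\|\min(x,w_x)\|,\ \|w_y\|\big).
$$

The residual $r(v)$, written $\|r_{\rm opt}(v)\|$ in [7], vanishes exactly at the first-order solutions of (NP). The function $\chi$ is continuous, and $\chi(v,\nabla\varphi(v))=0$ is the first-order condition for minimizing a function $\varphi(v)$ subject to $x\ge0$.

### 1.2. Background

The central task is to exclude an infinite run of iterations without a multiplier update. The proof in [7] first argues that both penalty parameters become constant during such a run. Using a null-space reduction of the subproblem and a block factorization of its Hessian, it then proves three uniform estimates [7, Theorem 3.1]: the directions are bounded, they are bounded away from zero, and their directional derivatives are bounded away from zero. Finally, standard line-search theory is invoked for a uniform lower bound on the step lengths.

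The proof below avoids these steps by adapting two known devices. The first is to shift or rescale a merit function so as to control its dependence on the penalty parameter (see, e.g., Byrd, Gilbert and Nocedal [3], and Burke, Curtis and Wang [2]). The second is to transfer a strict descent inequality from a limit point to nearby iterates, as in Zangwill [13] and Polak [9]. For a *fixed* objective, the descent inequality in (2.5) below and the sufficiency of one continuous derivative are well known from scaled gradient projection (see, e.g., Bonettini and Prato [1, Section 2]). The contribution here is the interlacing property (3.1), which makes these devices applicable to the two-parameter line search.

## 2. The Regularized Primal-Dual Line-Search SQP Algorithm

This section restates Algorithm 2.1 of [7]. As in the analysis given there, the starting point satisfies $x_0\ge0$ and no iteration limit is imposed. Fix positive constants $\nu$, $\alpha_{\min}$, $\tau_{\rm stop}$, $y_{\max}$, and constants $\eta_S,\eta_D,\beta\in(0,1)$. For a multiplier estimate $y^E$ and a parameter $\mu>0$, the merit function is

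$$
M(v;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac{\nu}{2\mu}\|c(x)+\mu(y-y^E)\|^2. \tag{2.1}
$$

Both $M$ and its gradient $\nabla M$ with respect to $v$ are jointly continuous in $(v,\mu)$ for $\mu>0$.

Iteration $k$ begins with a point $v_k=(x_k,y_k)$ such that $x_k\ge0$, an estimate $y_k^E$, a tolerance $\tau_k>0$, and parameters $0<\mu_k^R\le\mu_k$.

### 2.1. Definition of the search direction

For a symmetric matrix $H$, let

$$
B(H,J,\mu)=\begin{pmatrix}H+\frac{1+\nu}{\mu}J^TJ&\nu J^T\\ \nu J&\nu\mu I\end{pmatrix}. \tag{2.2}
$$

Every $d=(p,q)$ satisfies

$$
d^TB(H,J,\mu)\,d=p^T\Big(H+\frac1\mu J^TJ\Big)p+\frac\nu\mu\|Jp+\mu q\|^2, \tag{2.3}
$$

so $B(H,J,\mu)$ is positive definite whenever $H+J^TJ/\mu$ is.

The method selects a symmetric $\widehat H_k$ for which $\widehat H_k+J_k^TJ_k/\mu_k^R$ is positive definite. With $B_k=B(\widehat H_k,J_k,\mu_k^R)$ and $w_k=\nabla M(v_k;y_k^E,\mu_k^R)$, the direction $d_k$ solves the strictly convex quadratic program (QP)

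$$
\underset{d=(p,q)}{\text{minimize}}\quad w_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad x_k+p\ge0. \tag{2.4}
$$

Only two properties of $d_k$ will be used:

$$
\chi(v_k+d_k,\ w_k+B_kd_k)=0\qquad\text{and}\qquad w_k^Td_k\le-d_k^TB_kd_k. \tag{2.5}
$$

The first is the optimality condition for (2.4). The second is the variational inequality $(w_k+B_kd_k)^T(d-d_k)\ge0$ at the feasible point $d=0$.

**Remark 2.1.** The direction is also described in [7] by a stabilized QP. To see that the descriptions agree, put $\mu=\mu_k^R$, $y=y_k+q$ and $u=y_k^E-(c_k+J_kp)/\mu$. Up to a constant, the objective of (2.4) is

$$
g_k^Tp+\tfrac12p^T\widehat H_kp+\tfrac12\mu\|u\|^2+\tfrac12\nu\mu\|y-u\|^2.
$$

As $y$ is free, imposing $y=u$ does not change the solution. The resulting problem is the stabilized QP [7, (2.11)].

### 2.2. Definition of the step

Let $\delta(w,d)=\max(w^Td,\,-\eta_D\|d\|^2)$ and $\delta_k=\delta(w_k,d_k)$, so that $\delta_k\le0$. The next iterate is $v_{k+1}=v_k+\alpha_kd_k$, where $\alpha_k$ is the largest member of $\{1,\frac12,\frac14,\dots\}$ such that

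$$
M(v_k+\alpha_kd_k;y_k^E,\mu_k^F)\le M(v_k;y_k^E,\mu_k^F)+\alpha_k\eta_S\delta_k \tag{2.6}
$$

for some admissible $\mu_k^F$. The admissible values may be the whole interval $[\mu_k^R,\mu_k]$ or only its two endpoints. Both choices appear in [7], and the proof covers both.

**Lemma 2.1.** *Let $\varphi$ be differentiable at $v$ with gradient $w$, and suppose that $w^Td<0$. Then $\delta(w,d)<0$, and*

$$
\varphi(v+td)<\varphi(v)+t\,\eta_S\,\delta(w,d)\quad\text{for all sufficiently small } t>0.
$$

**Proof.** Both terms in the definition of $\delta(w,d)$ are negative. As $t\downarrow0$, the quotient $(\varphi(v+td)-\varphi(v))/t$ tends to $w^Td\le\delta(w,d)<\eta_S\,\delta(w,d)$. ∎

If $d_k\ne0$, then (2.5) and the lemma show that (2.6) holds with $\mu_k^F=\mu_k^R$ for small steps. If $d_k=0$, the unit step is accepted. Thus $\alpha_k$ is well defined, and $x_{k+1}\ge0$ by convexity.

### 2.3. Updating the multiplier estimate and the parameters

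The multiplier estimate is updated when there is enough progress in one of the measures

$$
\phi_V(v)=\|c(x)\|+\beta\,\omega(v),\qquad \phi_O(v)=\beta\|c(x)\|+\omega(v).
$$

It is also updated when $v_{k+1}$ is an approximate first-order solution of the problem of minimizing $M(v;y_k^E,\mu_k^R)$ subject to $x\ge0$, in the sense that

$$
\chi\big(v_{k+1},\nabla M(v_{k+1};y_k^E,\mu_k^R)\big)\le\tau_k. \tag{2.7}
$$

This is condition (2.21) of [7]. With $\widehat\alpha_k=\min(\alpha_{\min},\alpha_k)$, the two parameters are updated by

$$
\mu_{k+1}^R=\begin{cases}\min\big(\tfrac12\mu_k^R,\ r(v_{k+1})^{3/2}\big)&\text{if (2.7) holds},\\[2pt] \min\big(\mu_k^R,\ r(v_{k+1})^{3/2}\big)&\text{otherwise},\end{cases} \tag{2.8}
$$

$$
\mu_{k+1}=\begin{cases}\mu_k&\text{if } M(v_{k+1};y_k^E,\mu_k)\le M(v_k;y_k^E,\mu_k)+\widehat\alpha_k\eta_S\delta_k,\\[2pt] \max\big(\tfrac12\mu_k,\ \mu_{k+1}^R\big)&\text{otherwise}.\end{cases} \tag{2.9}
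$$

### 2.4. Formal statement of the algorithm

**Algorithm 2.1** (Gill and Robinson [7]). Choose $v_0$ with $x_0\ge0$, positive numbers $\tau_0$, $\phi_V^{\max}$, $\phi_O^{\max}$, and $0<\mu_0^R\le\mu_0$. Set $y_0^E=y_0$. For $k=0,1,2,\dots$:

1. Compute $d_k$ from (2.4) and $\alpha_k$ from (2.6). Set $v_{k+1}=v_k+\alpha_kd_k$.
2. Execute the first case that applies.
   - *V-iterate.* If $\phi_V(v_{k+1})\le\frac12\phi_V^{\max}$, halve $\phi_V^{\max}$ and set $y_{k+1}^E=y_{k+1}$, $\tau_{k+1}=\tau_k$.
   - *O-iterate.* If $\phi_O(v_{k+1})\le\frac12\phi_O^{\max}$, halve $\phi_O^{\max}$ and set $y_{k+1}^E=y_{k+1}$, $\tau_{k+1}=\tau_k$.
   - *M-iterate.* If (2.7) holds, set $y_{k+1}^E=\max(-y_{\max}e,\min(y_{k+1},y_{\max}e))$, $\tau_{k+1}=\frac12\tau_k$.
   - *F-iterate.* Otherwise, set $y_{k+1}^E=y_k^E$, $\tau_{k+1}=\tau_k$.
3. Compute $\mu_{k+1}^R$ and $\mu_{k+1}$ from (2.8) and (2.9).
4. Stop if $r(v_{k+1})\le\tau_{\rm stop}$.

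By induction, the sequences $\{\mu_k^R\}$ and $\{\mu_k\}$ are nonincreasing, and $0<\mu_k^R\le\mu_k$ at the start of every iteration.

## 3. Convergence

The assumptions are those of [7], except that the second is weaker.

**Assumption 3.1.** The matrices $\widehat H_k$ are bounded, and the matrices $\widehat H_k+J_k^TJ_k/\mu_k^R$ are uniformly positive definite.

**Assumption 3.2.** Both $f$ and $c$ have continuous first derivatives.

**Assumption 3.3.** The primal iterates $x_k$ are bounded.

The first result excludes an infinite run of F-iterates.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, if Algorithm 2.1 does not terminate, then infinitely many of its iterations are not F-iterates.*

**Proof.** Suppose that the algorithm does not terminate and that every $k\ge\widehat k$ is an F-iterate. For these $k$, the quantities $y_k^E=y^E$ and $\tau_k=\tau>0$ are fixed, and (2.7) fails. Write $M(v;\mu)$ for $M(v;y^E,\mu)$.

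By (2.8), $\mu_{k+1}^R\ge\min(\mu_k^R,\tau_{\rm stop}^{3/2})$ for $k\ge\widehat k$, so $\mu_k^R$ converges to some $\bar\mu>0$. The nonincreasing sequence $\mu_k\ge\bar\mu$ also has a positive limit. After increasing $\widehat k$, we may therefore assume that $\mu_{k+1}>\frac12\mu_k$ for all $k\ge\widehat k$.

*Step 1: a monotone sequence.* For each $k\ge\widehat k$ there is a $\sigma_k$ such that

$$
\mu_{k+1}\le\sigma_k\le\mu_k\qquad\text{and}\qquad M(v_{k+1};\sigma_k)\le M(v_k;\sigma_k)+\widehat\alpha_k\eta_S\delta_k. \tag{3.1}
$$

In the first case of (2.9), take $\sigma_k=\mu_k$. In the second case, $\mu_{k+1}=\mu_{k+1}^R\le\mu_k^F\le\mu_k$, and $\sigma_k=\mu_k^F$ works because of (2.6) and $\alpha_k\delta_k\le\widehat\alpha_k\delta_k$.

Choose $C$ with $C\ge\frac12(1+\nu)\|c_k\|^2$ for all $k$, and put $P(v;\mu)=M(v;\mu)-C/\mu$. At every iterate $v=(x,y)$ and for all $\mu>0$,

$$
\frac{\partial P}{\partial\mu}=\frac{C-\frac12(1+\nu)\|c(x)\|^2}{\mu^2}+\frac\nu2\|y-y^E\|^2\ge0.
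$$

Together with (3.1), this gives

$$
P(v_{k+1};\mu_{k+1})\le P(v_{k+1};\sigma_k)\le P(v_k;\sigma_k)+\widehat\alpha_k\eta_S\delta_k\le P(v_k;\mu_k)+\widehat\alpha_k\eta_S\delta_k. \tag{3.2}
$$

Since $\bar\mu\le\mu_k\le\mu_0$, formula (2.1) shows that $P(v_k;\mu_k)$ is the sum of a bounded sequence and the nonnegative term $\frac{\nu}{2\mu_k}\|c_k+\mu_k(y_k-y^E)\|^2$. By (3.2), $P(v_k;\mu_k)$ is nonincreasing. Hence it converges, and the nonnegative term is bounded. Consequently,

$$
\widehat\alpha_k\delta_k\to0\qquad\text{and}\qquad\{v_k\}\text{ is bounded}. \tag{3.3}
$$

*Step 2: a limit point.* Choose a subsequence $\mathcal K$ along which $(v_k,\widehat H_k)\to(\bar v,\bar H)$, with $\bar v=(\bar x,\bar y)$. Along $\mathcal K$,

$$
w_k\to\bar w=\nabla M(\bar v;\bar\mu)\qquad\text{and}\qquad B_k\to\bar B=B(\bar H,J(\bar x),\bar\mu).
$$

The matrix $\bar B$ is positive definite by Assumption 3.1 and (2.3). The inequality in (2.5) gives $\|d_k\|\le\|w_k\|/\lambda_{\min}(B_k)$, so we may also assume that $d_k\to\bar d$ along $\mathcal K$.

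The failure of (2.7) at iteration $k-1$ means that $\chi(v_k,\nabla M(v_k;\mu_{k-1}^R))>\tau$. Taking limits along $\mathcal K$ in this inequality and in (2.5) yields

$$
\chi(\bar v,\bar w)\ge\tau,\qquad \chi(\bar v+\bar d,\ \bar w+\bar B\bar d)=0,\qquad \bar w^T\bar d\le-\bar d^{\,T}\bar B\bar d. \tag{3.4}
$$

The first two relations force $\bar d\ne0$, and the third then gives $\bar w^T\bar d<0$. By Lemma 2.1, $\bar\delta=\delta(\bar w,\bar d)$ is negative, and some $t\in\{1,\frac12,\frac14,\dots\}$ satisfies

$$
M(\bar v+t\bar d;\bar\mu)<M(\bar v;\bar\mu)+t\eta_S\bar\delta.
$$

By continuity, this strict inequality holds with $(v_k,d_k,\mu_k^R,\delta_k)$ in place of $(\bar v,\bar d,\bar\mu,\bar\delta)$ for all large $k\in\mathcal K$. For these $k$ the step $t$ is acceptable in (2.6), so $\alpha_k\ge t$ and

$$
\widehat\alpha_k\delta_k\le\min(\alpha_{\min},t)\,\delta_k\to\min(\alpha_{\min},t)\,\bar\delta<0.
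$$

This contradicts (3.3). ∎

The convergence theorem now follows by counting the iterations of each type.

**Theorem 3.2** (cf. [7, Theorem 3.2]). *Under Assumptions 3.1–3.3, one of the following holds.*

*(i) Algorithm 2.1 stops at a point $v_k$ with $r(v_k)\le\tau_{\rm stop}$.*

*(ii) The set $\mathcal S$ of M-iterates is infinite, $\mu_k^R\to0$, $\tau_k\to0$, and $\{y_k^E\}$ is bounded. For every $k\in\mathcal S$, the point $v_{k+1}$ satisfies the approximate first-order condition (2.7) for minimizing $M(v;y_k^E,\mu_k^R)$ subject to $x\ge0$.*

**Proof.** Suppose that the algorithm does not stop. Then $\phi_V(v_{k+1})\ge\beta\,r(v_{k+1})>\beta\tau_{\rm stop}$ for all $k$. A V-iterate thus requires $\phi_V^{\max}>2\beta\tau_{\rm stop}$, and it halves $\phi_V^{\max}$. So there are finitely many V-iterates and, in the same way, finitely many O-iterates. By Theorem 3.1, $\mathcal S$ is infinite.

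Each M-iterate satisfies (2.7), halves $\tau_k$, and at least halves $\mu_k^R$. Neither sequence ever increases, so both tend to zero. Finally, $\|y_k^E\|_\infty\le y_{\max}$ unless $y_k^E$ is $y_0$ or one of the finitely many values assigned at a V- or O-iterate. ∎

**Remark 3.1.** The proof of [7, Theorem 3.2] infers from the update (2.8) that $\mu_k^R$ becomes constant during an infinite run of F-iterates. The update by itself gives only a positive limit. If $r(v_k)^{3/2}$ falls below $\mu_{\widehat k}^R$ and then decreases strictly to a limit above $\tau_{\rm stop}^{3/2}$, then $\mu_k^R$ changes at every subsequent iteration. The proof above includes this case, because (3.1) allows both parameters to keep changing.

## 4. Summary

The global convergence theorem of Gill and Robinson has been proved from first principles under Assumptions 3.1–3.3. The simplification has three parts.

- The chain (3.2) replaces the reduction to constant parameters. It bounds the dual iterates and forces the required decrease to zero at the same time.
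- The limit relations (3.4) replace the three uniform estimates of [7, Theorem 3.1] and the null-space reduction that supports them. The only matrix fact needed is the identity (2.3).
- One trial step, chosen at the limit point from the definition of the derivative, replaces the uniform lower bound on the step lengths. This is why second derivatives are not needed.

As in [7], alternative (ii) does not assert convergence to a solution of (NP), which may be infeasible under these assumptions. Constraint qualifications and rates of local convergence have not been considered here.

## References

[1] S. Bonettini and M. Prato. New convergence results for the scaled gradient projection method. *Inverse Problems*, 31:095008, 2015. arXiv:1406.6601.

[2] J. V. Burke, F. E. Curtis, and H. Wang. A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM J. Optim.*, 24(2):839–872, 2014.

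[3] R. H. Byrd, J. C. Gilbert, and J. Nocedal. A trust region method based on interior point techniques for nonlinear programming. *Math. Program.*, 89:149–185, 2000.

[4] F. E. Curtis and J. Nocedal. Flexible penalty functions for nonlinear constrained optimization. *IMA J. Numer. Anal.*, 28(4):749–769, 2008.

[5] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A stabilized SQP method: global convergence. *IMA J. Numer. Anal.*, 37(1):407–443, 2017.

[6] P. E. Gill and D. P. Robinson. A primal-dual augmented Lagrangian. *Comput. Optim. Appl.*, 51:1–25, 2012.

[7] P. E. Gill and D. P. Robinson. A globally convergent stabilized SQP method. *SIAM J. Optim.*, 23(4):1983–2010, 2013. Citations refer to the version dated July 6, 2013.

[8] W. W. Hager. Stabilized sequential quadratic programming. *Comput. Optim. Appl.*, 12:253–273, 1999.

[9] E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York, 1971.

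[10] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11(3):253–275, 1998.

[11] Y. Yamakawa and M. Oka. A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds. arXiv:2608.13298, 2026.

[12] Y. Yamakawa and T. Okuno. A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs. arXiv:1909.13544.

[13] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, Englewood Cliffs, NJ, 1969.
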